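\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\xh}{\hat{x}}
\newcommand{\xs}{x^\star}
\newcommand{\zs}{z^\star}
\newcommand{\TV}{\operatorname{TV}}

\title{Calibrating Early Stopping in Mixed Integer Optimization\\ without Optimality Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules for stopping a mixed-integer solver early are calibrated on instances solved to proven optimality, which confines them to problems where proofs are affordable.
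We show that the proofs are unnecessary for random problems that treat all feasible solutions alike, such as the traveling salesman problem and spin glasses.
Run any heuristic on two randomly relabeled copies of an instance, with the costs blurred by noise of size $\sigma$, and keep from each run its best solution for the true costs.
For standard Gaussian costs, the probability of missing the optimum is at most $(\pi/\sqrt2)(1+1/\sigma)$ times the probability that the two answers differ.
The factor does not depend on the problem size and is sharp as $\sigma\to0$.
As a result, on binary programs of this kind, a conformal stopping rule can be calibrated within a polynomial factor of the expected time to \emph{find} an optimum, however long it takes to prove one.
For arbitrary constraints, the same test certifies that the heuristic is exact on a fixed subset of the feasible set.
\end{abstract}

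\section{Introduction}
A mixed-integer solver has to find an optimal solution and then prove that nothing better exists, and the second task often dominates~\citep{berthold}.
\citet{clarke} replace the proof with a statistical guarantee.
They predict the true optimality gap from the solver state and set a stopping threshold by conformal prediction.

Their method needs the optimal value of every training and calibration instance, so the cost of proving optimality is still paid, only offline.
They name this as their first limitation: the method cannot reach problems that exact solvers cannot finish.
Those are the problems where a statistical guarantee would be most useful.
Substituting best known values for optimal values does not help, because the guarantee is then relative to a heuristic of unknown quality.

In this paper we ask whether a solver's own output can show that it is optimal.
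Practitioners often accept a solution once independent runs agree on it.
That test is unsound, since a greedy algorithm always agrees with itself.
We show that a small change makes it sound.
Each run sees only a noisy copy $\theta+\sigma\xi$ of the cost vector $\theta$ and returns a pool of feasible solutions.
The answer of the run is the best member of its pool for the true costs.
Let $\xh$ and $\xh'$ be the answers of two such runs, and let $\xs$ be the optimum.
Suppose that the costs are standard Gaussian, that the symmetries of the problem act transitively on its feasible solutions, and that each run starts by applying a random symmetry.
We prove that, for every heuristic,
\begin{equation}\label{eq:intro}
\frac12\,\Prob[\xh\ne\xh']\;\le\;\Prob[\xh\ne\xs]\;\le\;\frac{\pi}{\sqrt2}\Big(1+\frac1\sigma\Big)\,\Prob[\xh\ne\xh'].
\end{equation}
The middle term concerns the optimum of a problem that may be NP-hard.
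The outer terms can be estimated without a dual bound or a solved instance.

The intuition is as follows.
As the costs vary, an exact solver switches between two solutions only where they tie.
Such switches cause no disagreement when both solutions are in the pools, because the final selection sees $\theta$.
Any other switch has to be made by the pool, which cannot locate it precisely through the noise.
The main work is to show that a suboptimal solver must make many switches of the second kind.

We prove four results.
\begin{enumerate}
\item \textbf{Exact optimality} (Theorem~\ref{thm:main}). Inequality~\eqref{eq:intro} holds, and extends to strongly log-concave and bounded log-concave costs.
\item \textbf{Approximate optimality} (Theorem~\ref{thm:gap}). If the two answers agree on most coordinates, the expected gap is small.
\item \textbf{Arbitrary constraints} (Theorem~\ref{thm:range}). Without symmetry, the test measures the distance to a solver that is exact on a fixed subset of the feasible set, again with no dependence on the dimension.
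\item \textbf{Calibration without proofs} (Theorem~\ref{thm:time} and Corollary~\ref{cor:conformal}). On symmetric binary programs, any solver that finds optima quickly can be made to pass the test with polynomial overhead. It then supplies the labels for conformal calibration.
\end{enumerate}

\section{Related works}
\subsection{Early stopping and evaluation of heuristics}
\citet{berthold} give heuristic criteria for detecting that the incumbent is optimal, and \citet{scavuzzo} learn such criteria from solved instances.
\citet{clarke} add a finite-sample guarantee.
Later work on risk-controlled stopping bounds the cost of a rule against the best safe rule~\citep{zhang,certifying}.
Our question comes before these, since it concerns where the labels come from.

Optimal values have long been estimated by fitting extreme-value models to repeated heuristic runs~\citep{golden,rardin}.
The resulting intervals are only as valid as the fitted model.
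In classification, label-free error estimates from disagreement rest on a calibration assumption about the learner~\citep{jiang}, and \citet{wei} derive accuracy from consistency under an expansion assumption on the classes.
We assume nothing about the solver.
To our knowledge, no earlier test for the problems considered here is sound for every solver and also certifies every fast and accurate solver with polynomial overhead.

\subsection{Self-testing and isoperimetry}
Our test is a self-tester in the sense of \citet{blr}, with convexity in the role of algebraic structure.
The use of a known global statistic to exclude one-sided errors goes back to \citet{ff}.
Here the statistic is the law of the optimal solution, which symmetry provides for free.
In mechanism design, \citet{archer} show that truthfulness follows from local conditions that hold everywhere, and \citet{milionis} test single-parameter mechanisms with a number of queries nearly linear in the dimension.
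Theorem~\ref{thm:range} is a robust local-to-global statement for the different property of optimizing exactly over a fixed range.

Our main lemma uses the localization method of \citet{ls}.
The closest inequality we know is that of \citet{cdv} for star-shaped bodies, which loses a factor equal to the relative volume of the kernel.
We need an inequality for sets that are only locally star-shaped toward a convex set, and that may be disjoint from it.
Theorems~\ref{thm:gap} and~\ref{thm:range} use the Pr\'ekopa--Leindler inequality in the manner of \citet{bobkov}.
Theorem~\ref{thm:gap} complements \citet{russo}, who bound what a selection rule gains by its mutual information with the data.
We bound what it fails to gain by its conditional entropy.

\section{Parametric mixed integer optimization}
This section defines the problem families, the agreement test, and the symmetry condition.

\subsection{Programs with random costs}
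Let $\X\subset\R^n$ be finite and nonempty, and let $h:\X\to\R$ be arbitrary.
For a cost vector $\theta\sim\Q$ we consider
\begin{equation*}
\zs(\theta)=\min_{x\in\X}f_x(\theta),\qquad f_x(\theta)=\theta^Tx+h(x).
\end{equation*}
For a bounded mixed-integer linear program, $\X$ can be the vertex set of the mixed-integer hull.
If only the integer variables have random costs, $\X$ can be the set of their feasible values, with $h(x)$ the cost of the best completion.

\begin{assumption}\label{ass:Q}
The law $\Q$ has a density $e^{-V}$ with $V:\R^n\to(-\infty,\infty]$, and one of the following holds.
\begin{enumerate}
\item[(a)] The function $V-\kappa\|\cdot\|^2/2$ is convex for some $\kappa>0$.
\item[(b)] The function $V$ is convex and the support has diameter at most $D$. In this case we set $\kappa=2\pi/D^2$.
\end{enumerate}
\end{assumption}
Gaussian costs satisfy (a) and uniform costs on a box satisfy (b).
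Two distinct solutions tie with probability zero, so the optimum $\xs=\xs(\theta)$ is almost surely unique.
The set $K_x=\{\theta\mid f_x(\theta)=\zs(\theta)\}$ is closed and convex.

\subsection{Pools and agreement}
A \emph{pool routine} is any measurable randomized map $\pool$ from $\R^n$ to nonempty subsets of $\X$.
A pool may be a list of solutions collected by a heuristic.
It may also be the feasible set of a subproblem that is small enough to solve exactly, such as a learned trust region~\citep{han}.
Fix $\sigma>0$ and draw $\xi\sim N(0,I)$ independently of $\theta$.
The \emph{answer} of one run is
\begin{equation*}
\xh=\operatorname*{argmin}_{x\in\pool(\theta+\sigma\xi)}f_x(\theta).
\end{equation*}
Let $\xh'$ be the answer of a second run on the same $\theta$, with fresh noise and fresh internal randomness.
Throughout, we write
\begin{equation*}
\delta=\Prob[\xh\ne\xh'],\qquad s=\sigma\sqrt\kappa,\qquad \Lambda=\frac{\pi}{\sqrt2}\Big(1+\frac1s\Big).
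\end{equation*}
We write $p$ for the law of $\xs$ and $q$ for the law of $\xh$, both on $\X$.

Let $\mu_\theta$ be the law of the pool $\pool(\theta+\sigma\xi)$ for fixed $\theta$.
Let $\mathcal E_x(\theta)$ be the family of pools that contain $x$ and contain no $y$ with $f_y(\theta)<f_x(\theta)$.
Then $b_x(\theta)=\mu_\theta(\mathcal E_x(\theta))$ is almost surely the conditional probability of answering $x$, so
\begin{equation}\label{eq:b}
q_x=\int b_x\,d\Q,\qquad \delta=\sum_{x\in\X}\int b_x(1-b_x)\,d\Q.
\end{equation}
Let $\Phi$ be the standard normal distribution function.
For any family $\mathcal E$ of pools and any $k>1$,
\begin{align}
\Phi^{-1}(\mu_{\theta'}(\mathcal E))&\ge\Phi^{-1}(\mu_\theta(\mathcal E))-\|\theta-\theta'\|/\sigma,\label{eq:np}\\
\mu_{\theta'}(\mathcal E)&\ge\mu_\theta(\mathcal E)^k\exp\Big(-\frac{k\|\theta-\theta'\|^2}{2(k-1)\sigma^2}\Big).\label{eq:holder}
\end{align}
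The first is the Neyman--Pearson lemma for two Gaussians, as used in randomized smoothing~\citep{cohen}.
The second is H\"older's inequality applied to their likelihood ratio.

\subsection{Symmetric families}
Translating $\X$ does not change any comparison between solutions.
We call the family \emph{symmetric} if $h$ is constant and, after a translation of $\X$, some finite group $\Gamma$ of orthogonal matrices preserves $\Q$ and acts transitively on $\X$.
Examples include the following.
\begin{itemize}
\item The traveling salesman, three-dimensional assignment, linear ordering, minimum bisection and densest $k$-subgraph problems, on complete graphs or arrays with iid costs. The group permutes labels.
\item Facility location with iid opening costs and iid assignment costs, when a prescribed number of facilities open and each serves equally many customers.
\item Maximum cut, or equivalently the Ising ground state problem, on \emph{any} graph with independent weights that are symmetric about zero. The group flips the signs of the edges in a cut, and acts on the cut vectors shifted by $-\frac12\one$.
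\end{itemize}
The \emph{relabeled} version of $\pool$ is the routine $m\mapsto g^{-1}\pool(gm)$, where each run draws its own uniform $g\in\Gamma$.

\begin{lemma}\label{lem:relabel}
In a symmetric family, relabeling does not change $\Prob[\xh\ne\xs]$, and a relabeled routine has $q=p$.
\end{lemma}
\begin{proof}
The pair $(g\theta,g\xi)$ has the law of $(\theta,\xi)$ and is independent of $g$.
The relabeled answer is $g^{-1}$ applied to the original answer on this pair, and $\xs(\theta)=g^{-1}\xs(g\theta)$.
This gives the first claim.
By transitivity, it also shows that $p$ and $q$ are both uniform.
\end{proof}

\section{Certifying solvers by agreement}
This section proves the main inequality and describes how to use it.

\subsection{Agreement implies optimality}
The probability of error is at least $\delta/2$, because two different answers cannot both be optimal.
It is also at least the total variation distance $\TV(p,q)$.
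Up to the factor $\Lambda$, these two quantities account for all of the error.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:Q}, every pool routine satisfies
\begin{equation*}
\Prob[\xh\ne\xs]\le\Lambda\delta+\TV(p,q).
\end{equation*}
In particular, for a relabeled routine in a symmetric family,
\begin{equation*}
\delta/2\le\Prob[\xh\ne\xs]\le\Lambda\delta.
\end{equation*}
\end{theorem}

The key step is a directed isoperimetric inequality.
Its hypothesis limits how fast a function can decrease along segments leading into a convex set, and places no limit on how fast it can increase.

\begin{lemma}\label{lem:iso}
Let $\Q$ satisfy Assumption~\ref{ass:Q} and let $K\subseteq\R^n$ be closed and convex.
Let $b:\R^n\to[0,1]$ be continuous almost everywhere.
Suppose that $F=\Phi^{-1}\circ b$ satisfies
\begin{equation}\label{eq:directed}
F((1-t)\theta+tz)\ge F(\theta)-t\|z-\theta\|/\sigma\qquad\text{for all }\theta\in\R^n,\ z\in K,\ t\in[0,1].
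\end{equation}
Then
\begin{equation*}
\min\Big\{\int b\,d\Q,\ \int_K(1-b)\,d\Q\Big\}\le\Lambda\int b(1-b)\,d\Q.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Step 1: regularization.}
Truncating $F$ to a bounded interval preserves~\eqref{eq:directed}.
By dominated convergence we may therefore assume that $F$ is bounded.
For $L\ge1/\sigma$ define
\[
F_L(\theta)=\sup_{v\in\R^n}\big(F(v)-L\|\theta-v\|\big).
\]
This function is bounded and Lipschitz.
It satisfies~\eqref{eq:directed}, because for every $v$,
\begin{align*}
F_L((1-t)\theta+tz)&\ge F((1-t)v+tz)-L(1-t)\|\theta-v\|\\
&\ge F(v)-t\|z-v\|/\sigma-L(1-t)\|\theta-v\|\\
&\ge F(v)-L\|\theta-v\|-t\|z-\theta\|/\sigma.
\end{align*}
As $L\to\infty$, $F_L$ converges to $F$ at every continuity point of $F$.
So we may assume that $F$ is bounded and Lipschitz.

We may also assume that $e^{-V}$ is continuous.
In case (a), convolve $\Q$ with $N(0,\varepsilon I)$, which replaces $\kappa$ by $\kappa/(1+\kappa\varepsilon)$~\citep{saumard}.
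In case (b), convolve it with the uniform law on a ball of radius $\varepsilon$, which replaces $D$ by $D+2\varepsilon$.
Both convolutions converge to $\Q$ in total variation as $\varepsilon\to0$.

\emph{Step 2: localization.}
We use the lemma of \citet{ls}; see also \citet[Lemma~3.1]{kook}.
It states that if two lower semicontinuous integrable functions on $\R^n$ have positive integrals, then both have positive integrals against a weight $\ell^{n-1}$ on some segment, where $\ell\ge0$ is affine.
The segment may be a single point.

Suppose that the conclusion fails.
The boundary of $K$ is a null set, so the localization lemma applies to
\[
\big(b-\Lambda b(1-b)\big)e^{-V}\qquad\text{and}\qquad\big(\one_{\operatorname{int}K}(1-b)-\Lambda b(1-b)\big)e^{-V}.
\]
Parametrize the resulting segment by arclength $r$.
Let $\nu$ be the probability measure on it proportional to $\ell^{n-1}e^{-V}$, and let $I$ be its intersection with $K$.
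Then
\begin{equation}\label{eq:needle}
\min\Big\{\int b\,d\nu,\ \int_I(1-b)\,d\nu\Big\}>\Lambda\int b(1-b)\,d\nu.
\end{equation}
Unless the segment is a point, $\nu$ satisfies Assumption~\ref{ass:Q} in dimension one with the same $\kappa$.
Its density $\nu'$ then satisfies, almost everywhere,
\begin{equation}\label{eq:cheeger}
\nu'(r)\ge\sqrt{2\kappa/\pi}\,\min\{\nu(-\infty,r],\ \nu[r,\infty)\}.
\end{equation}
This is the one-dimensional isoperimetric inequality of \citet{bakry} in case (a), and of \citet{dyer} in case (b), where the constant equals $2/D$.

\emph{Step 3: one dimension.}
Define
\[
W(u)=\sqrt\pi\int_{-\infty}^u\Phi(v)(1-\Phi(v))\,dv,\qquad w=W\circ F.
\]
Let $\xi_1,\xi_2$ be independent standard normals.
Then $W(\infty)=\sqrt\pi\,\E|\xi_1-\xi_2|/2=1$.
Moreover,
\[
1-4\Phi(u)(1-\Phi(u))=\Prob[\max_i|\xi_i|\le|u|]\ge\Prob[\xi_1^2+\xi_2^2\le u^2]=1-e^{-u^2/2},
\]
so $W'\le\frac{\pi}{2\sqrt2}\Phi'$.
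Integrating from either end gives $w\le\frac{\pi}{2\sqrt2}b$ and $1-w\le\frac{\pi}{2\sqrt2}(1-b)$.
Hence
\begin{equation}\label{eq:wb}
b(1-w)+w(1-b)\le\frac{\pi}{\sqrt2}\,b(1-b).
\end{equation}

Let $r_0$ be a median of $\nu$, and put
\[
J(r)=\frac{\sqrt\pi}{\sigma}\Big|\int_{r_0}^rb(1-b)\Big|.
\]
By Fubini's theorem and~\eqref{eq:cheeger},
\begin{equation}\label{eq:J}
\int J\,d\nu\le\frac{\pi}{\sqrt2\,s}\int b(1-b)\,d\nu.
\end{equation}
If the segment is a point, then $J=0$ and~\eqref{eq:J} is trivial.

By~\eqref{eq:directed}, $F$ increases at rate at most $1/\sigma$ as we move away from any point of $I$.
So $w$ increases at rate at most $\sqrt\pi\,b(1-b)/\sigma$, and
\[
w(r)-w(r')\le J(r)+J(r')\qquad\text{for all }r\text{ and all }r'\in I.
\]
Set $\tau=\sup_r(w(r)-J(r))$, which lies in $[0,1]$.
Then $w-\tau\le J$ on the whole segment, and $\tau-w\le J$ on $I$.
We also have
\begin{align*}
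(1-\tau)b&\le(w-\tau)_++b(1-w),\\
\tau(1-b)&\le(\tau-w)_++w(1-b).
\end{align*}
At most one of the two positive parts is nonzero.
With~\eqref{eq:wb}, this gives
\[
(1-\tau)\,b+\tau\,\one_I(1-b)\le J+\frac{\pi}{\sqrt2}\,b(1-b).
\]
Integrating and using~\eqref{eq:J}, we obtain
\[
(1-\tau)\int b\,d\nu+\tau\int_I(1-b)\,d\nu\le\Lambda\int b(1-b)\,d\nu,
\]
which contradicts~\eqref{eq:needle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x\in\X$.
We check that Lemma~\ref{lem:iso} applies to $b_x$ and $K_x$.
Away from the hyperplanes $\{f_x=f_y\}$, the family $\mathcal E_x(\theta)$ is locally constant, so $b_x$ is continuous there by~\eqref{eq:np}.

Let $z\in K_x$ and $\theta_t=(1-t)\theta+tz$.
For every $y$ we have $f_x(z)\le f_y(z)$, so $f_x(\theta)\le f_y(\theta)$ implies $f_x(\theta_t)\le f_y(\theta_t)$.
Thus $\mathcal E_x(\theta)\subseteq\mathcal E_x(\theta_t)$, and $b_x(\theta_t)\ge\mu_{\theta_t}(\mathcal E_x(\theta))$.
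Now~\eqref{eq:np} gives~\eqref{eq:directed}.

Let $e_x=\int_{K_x}(1-b_x)\,d\Q=\Prob[\xs=x,\ \xh\ne x]$.
Since $e_x\le p_x$,
\[
e_x\le\min\{q_x,e_x\}+(p_x-q_x)_+\le\Lambda\int b_x(1-b_x)\,d\Q+(p_x-q_x)_+.
\]
Summing over $x$ and using~\eqref{eq:b} proves the first claim.
The second follows from Lemma~\ref{lem:relabel}.
\end{proof}

\paragraph{Remark (sharpness).}
Take $\X=\{-1,1\}$, $h=0$, $\theta\sim N(0,1)$ and $\pool(m)=\{\operatorname{sign}m\}$.
Relabeling leaves this routine unchanged.
Its error probability is $1-\arctan(\sigma)/\pi$, and $\delta=\arccos(1/(1+\sigma^2))/\pi$.
So the ratio of the error probability to $\Lambda\delta$ tends to one as $\sigma\to0$.

\paragraph{Remark (several orbits).}
If $\Gamma$ has several orbits on $\X$, we can certify one routine for each orbit and keep the best answer.
The error bounds add.
For example, maximum cut on the complete graph with $N$ vertices and iid weights of any mean has $\lfloor N/2\rfloor+1$ orbits.

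\subsection{Method overview}
For a symmetric family, Theorem~\ref{thm:main} leads to the following procedure.
\begin{enumerate}
\item \textbf{Certification.} Run a relabeled pool routine twice on each of many random instances. Increase its time budget until disagreements are rare.
\item \textbf{Labeling.} Use the values $f_{\xh}(\theta)$ in place of $\zs(\theta)$.
\item \textbf{Calibration.} Train a gap predictor and set its threshold on these labels, following \citet{clarke}.
\end{enumerate}
A routine with error probability above $\eta$ produces $N$ agreements in $N$ trials with probability at most $e^{-N\eta/\Lambda}$.
For standard Gaussian costs and $\sigma=0.1$, agreement in all of 1500 trials certifies a success probability of 95\% with 95\% confidence, at every problem size.

\section{Theoretical guarantees}
Theorem~\ref{thm:main} leaves open what partial agreement certifies, what remains without symmetry, and whether a good solver can pass the test.
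We take these in turn and then return to early stopping.

\subsection{Expected suboptimality}
On a very large instance, two runs may agree on most coordinates without ever agreeing exactly.
The appropriate measure of disagreement is then the conditional entropy $H=-\sum_x\int b_x\log b_x\,d\Q$ of the answer given the instance.

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{ass:Q}(a) hold, and let $\rho^2=\E\|\xh-\E\xh\|^2$.
Let $y$ be any random element of $\X$ with law $q$, depending on $\theta$ in any way.
Then
\begin{equation*}
\E[f_{\xh}(\theta)-f_y(\theta)]\le\frac{1+\sqrt{1+s^2}}{s}\,\rho\,\sqrt{\frac{2H}{\kappa}}.
\end{equation*}
For a relabeled routine in a symmetric family, this bounds $\E[f_{\xh}(\theta)-\zs(\theta)]$.
\end{theorem}

The bound is observable.
Suppose that $\X\subseteq\{0,1\}^n$, and that $\xh$ and $\xh'$ differ on an expected fraction $d$ of the coordinates.
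Then $\rho^2\le n/4$.
Since the answers are independent given $\theta$, we also have $H\le H(\xh\mid\xh')\le nd\log(e/d)$.
For $\kappa=1$ and $\sigma\le1$, the expected gap per coordinate is therefore $O(\sqrt{d\log(e/d)}/\sigma)$.

The proof adds a price $\psi_x\in(-\infty,\infty]$ to each solution, as in semidiscrete optimal transport~\citep{aurenhammer}.
Let $S=\{x\mid q_x>0\}$, and take the prices to be finite exactly on $S$.
For $x\in S$, let $L_x$ be the set of $\theta$ at which $x$ minimizes $f_x(\theta)+\psi_x$.
For $t\in(0,1)$, let $M_x(z)$ be the $\mu_z$-probability that $x$ belongs to the pool and minimizes $f_x(z)+t\psi_x$ over it.

\begin{lemma}\label{lem:price}
We have $\sum_{x\in S}\int M_x\,d\Q\le1$.
For $x\in S$, $\theta\in\R^n$, $\theta'\in L_x$ and $k>1$,
\[
M_x((1-t)\theta+t\theta')\ge b_x(\theta)^k\exp\Big(-\frac{kt^2\|\theta-\theta'\|^2}{2(k-1)\sigma^2}\Big).
\]
\end{lemma}
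\begin{proof}
For almost every $z$, no two members of $S$ tie, so $\sum_xM_x(z)\le1$.
Now let $z=(1-t)\theta+t\theta'$.
If $f_x(\theta)\le f_y(\theta)$, then averaging with $f_x(\theta')+\psi_x\le f_y(\theta')+\psi_y$ gives $f_x(z)+t\psi_x\le f_y(z)+t\psi_y$.
Hence $M_x(z)\ge\mu_z(\mathcal E_x(\theta))$, and~\eqref{eq:holder} applies.
\end{proof}

We combine this lemma with the Pr\'ekopa--Leindler inequality, in the following form~\citep{bobkov}.
Under Assumption~\ref{ass:Q}(a), suppose that nonnegative measurable functions $A,B,M$ satisfy, for all $\theta,\theta'$,
\begin{equation}\label{eq:pl}
M((1-t)\theta+t\theta')\ge A(\theta)^{1-t}B(\theta')^t\,e^{-\kappa t(1-t)\|\theta-\theta'\|^2/2}.
\end{equation}
Then $\int M\,d\Q\ge(\int A\,d\Q)^{1-t}(\int B\,d\Q)^t$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose prices that minimize
\[
\sum_{x\in S}q_x\psi_x-\E\min_{x\in S}(f_x(\theta)+\psi_x).
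\]
A minimizer exists because this convex function is invariant under adding a constant to $\psi$ and is coercive on $\{\min_x\psi_x=0\}$.
Its partial derivatives are $q_x-\Q(L_x)$, so $\Q(L_x)=q_x$.

Define $y^\circ$ by $\theta\in L_{y^\circ}$.
Then $f_y+\psi_y\ge f_{y^\circ}+\psi_{y^\circ}$ and $\E\psi_y=\E\psi_{y^\circ}$, so it suffices to treat $y=y^\circ$.
Put
\[
v_x=x-\E\xh,\qquad
\Delta_x=v_x^T\big(\E[\theta\mid\xh=x]-\E[\theta\mid y^\circ=x]\big),\qquad
H_x=-\E[\log b_x(\theta)\mid\xh=x].
\]
Then $H=\sum_xq_xH_x$.
The quantity to bound is $\Delta=\sum_xq_x\Delta_x$, because the terms involving $h$ and $\E\xh$ cancel.

Fix $\lambda>0$ and $u>1/s^2$.
Take $t$ small enough that
\[
\kappa'=\kappa(1-t)-\frac{1+ut}{u\sigma^2}>0.
\]
For $x\in S$ define
\[
A(\theta)=b_x(\theta)^{\frac{1+ut}{1-t}}\exp\Big(\frac{t\lambda v_x^T\theta}{1-t}\Big),\qquad
B(\theta')=\one_{L_x}(\theta')\exp\Big(-\lambda v_x^T\theta'-\frac{\lambda^2\|v_x\|^2}{2\kappa'}\Big).
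\]
We have $\lambda v_x^T(\theta-\theta')-\lambda^2\|v_x\|^2/(2\kappa')\le\kappa'\|\theta-\theta'\|^2/2$.
So Lemma~\ref{lem:price} with $k=1+ut$ shows that $A,B,M_x$ satisfy~\eqref{eq:pl}.
Jensen's inequality, under the laws of $\theta$ given $\xh=x$ and given $y^\circ=x$, yields
\begin{align*}
\int A\,d\Q&\ge q_x\exp\Big(\frac{t}{1-t}\big(\lambda v_x^T\E[\theta\mid\xh=x]-(u+1)H_x\big)\Big),\\
\int B\,d\Q&\ge q_x\exp\Big(-\lambda v_x^T\E[\theta\mid y^\circ=x]-\frac{\lambda^2\|v_x\|^2}{2\kappa'}\Big).
\end{align*}
Therefore
\[
1\ge\sum_{x\in S}\int M_x\,d\Q\ge\sum_{x\in S}q_x\exp\Big(t\Big[\lambda\Delta_x-(u+1)H_x-\frac{\lambda^2\|v_x\|^2}{2\kappa'}\Big]\Big).
\]
One more use of Jensen's inequality gives $\lambda\Delta\le(u+1)H+\lambda^2\rho^2/(2\kappa')$.
Letting $t\to0$ and optimizing over $\lambda$,
\[
\Delta\le\rho\sqrt{\frac{2H}{\kappa}}\sqrt{\frac{u+1}{1-1/(us^2)}}.
\]
The choice $u=(1+\sqrt{1+s^2})/s^2$ gives the stated constant.
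In the symmetric case, Lemma~\ref{lem:relabel} allows $y=\xs$.
\end{proof}

\subsection{Families without symmetry}
Some structure is needed to certify optimality in a black-box model.
Take $\X=\{0,1\}^n$ and a solver that minimizes $\theta^Tx$.
It is exact when $h=0$, and almost always wrong when $h$ is changed to be very negative at one random point.
A test that evaluates $h$ at $N$ points notices the change with probability at most $N2^{-n}$.

This solver is exact except that it ignores a fixed part of the problem.
The next theorem shows that a fixed set of ignored solutions is the only kind of error that the agreement test can miss.
For nonempty $R\subseteq\X$, let $\xs_R$ be the minimizer of $f_x(\theta)$ over $R$.

\begin{theorem}\label{thm:range}
Let Assumption~\ref{ass:Q}(a) hold, with $\X$ and $h$ arbitrary.
Every pool routine satisfies
\begin{equation*}
\delta/2\le\min_{\emptyset\ne R\subseteq\X}\Prob[\xh\ne\xs_R]\le6\Lambda^3\delta.
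\end{equation*}
\end{theorem}
\begin{proof}
The lower bound is a union bound.
For the upper bound we may assume $\delta<1/4$, since $\Lambda>2$.

\emph{Step 1: choice of $R$.}
For $x\in S$ let $a_x=\int b_x^3\,d\Q$, so that $0<a_x\le q_x$.
The sum of the $a_x$ is the probability that three runs agree, so $\sum_xa_x\ge1-2\delta>1/2$.
Choose prices $\psi\ge0$ that minimize
\[
2\sum_{x\in S}a_x\psi_x-\E\min_{x\in S}(f_x(\theta)+\psi_x).
\]
This function is coercive on $\{\psi\ge0\}$ because $2\sum_xa_x>1$.
Write $r_x=\Q(L_x)$.
The optimality conditions give $r_x\le2a_x$, with equality when $\psi_x>0$.
Let $R=\{x\in S\mid\psi_x=0\}$.
It is nonempty because $\sum_xr_x=1<2\sum_xa_x$.

\emph{Step 2: $r$ is close to $a$.}
Let $t=\min\{1,s^2\}/3$.
Then $3(1-t)\ge2$ and $t^2/\sigma^2\le\kappa t(1-t)/2$.
So Lemma~\ref{lem:price} with $k=2$ gives~\eqref{eq:pl} for $A=b_x^3$, $B=\one_{L_x}$ and $M=M_x$.
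Hence $\int M_x\,d\Q\ge a_x(r_x/a_x)^t$.

If $r_x>a_x$, we use $u^t\ge1+t(u-1)\log2$, which holds for $u\in[1,2]$.
If $r_x\le a_x$, then $\psi_x=0$, so $M_x\ge b_x$ and $\int M_x\,d\Q\ge a_x$.
In both cases,
\[
\int M_x\,d\Q\ge a_x+t\,(r_x-a_x)_+\log2.
\]
Summing over $S$ and using Lemma~\ref{lem:price}, we find
\[
\zeta:=\sum_{x\in S}(r_x-a_x)_+\le\frac{2\delta}{t\log2}\le\frac{3\delta}{t}.
\]
For $x\in S\setminus R$ we have $a_x=r_x-a_x$, so these $a_x$ sum to at most $\zeta$.
Since $\sum_x(q_x-a_x)\le2\delta$, it follows that
\[
\Prob[\xh\notin R]\le\zeta+2\delta,\qquad\sum_{x\in R}\min\{r_x,a_x\}\ge1-2\zeta.
\]

\emph{Step 3: restriction to $R$.}
Intersect each pool with $R$, and use a fixed element of $R$ if the intersection is empty.
This is a pool routine for the problem with feasible set $R$.
Its answer $\xh_R$ equals $\xh$ whenever $\xh\in R$, so its disagreement probability is at most $\delta+\Prob[\xh\notin R]\le\zeta+3\delta$.

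For $x\in R$ we have $\Prob[\xs_R=x]\ge r_x$ and $\Prob[\xh_R=x]\ge a_x$.
So the laws of $\xs_R$ and $\xh_R$ are within $2\zeta$ in total variation.
Theorem~\ref{thm:main} now gives
\[
\Prob[\xh\ne\xs_R]\le(\zeta+2\delta)+\Lambda(\zeta+3\delta)+2\zeta\le\frac{(10+4\Lambda)\delta}{t}\le\frac{9\Lambda\delta}{t}.
\]
Finally, $1/t\le3(1+1/s)^2=6\Lambda^2/\pi^2$, and $54/\pi^2<6$.
\end{proof}

\subsection{Time to certification}
The bounds above hold for every solver.
We now show that a solver which finds optima quickly can also pass the test.

\begin{assumption}\label{ass:binary}
The family is symmetric and satisfies Assumption~\ref{ass:Q}.
Moreover, $\X\subseteq\{0,1\}^n$, and the coordinates of $\theta$ are independent with densities at most $\phi$.
\end{assumption}

Consider any solver that maintains an incumbent, the best solution it has found so far.
Let $T$ be the first time at which the incumbent is optimal on an instance $\theta\sim\Q$.
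The solver need not know when this happens.
We assume that one feasible point is available as a default incumbent.

For an integer $k\ge1$ and a time budget $B$, define the routine $\pool_B$ as follows.
Given $m$, draw $\theta_1,\dots,\theta_k$ independently from the conditional law of $\theta$ given $\theta+\sigma\xi=m$.
This law is a product of one-dimensional laws.
Run the solver for time $B$ on each $\theta_i$, and return the $k$ incumbents.
Each $\theta_i$ has marginal law $\Q$, so the solver only sees instances from the target distribution.

For a target error $\eta\in(0,1)$, set
\begin{equation}\label{eq:param}
\sigma=\frac{1}{2n\phi\sqrt{2n(n+\log k)}},\qquad\gamma=\frac\eta\Lambda,
\end{equation}
where $k$ is the least integer with $k\ge32/\gamma$.
Such a $k$ exists because $\Lambda$ grows only like $\sqrt{\log k}$.

Certification at confidence $1-\beta$ proceeds in rounds $j=1,2,\dots$.
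Round $j$ runs the relabeled version of $\pool_{2^j}$ twice on each of $N_j=\lceil12\log(2j^2/\beta)/\gamma\rceil$ fresh instances.
It accepts this routine, and stops, if there are at most $N_j\gamma/2$ disagreements.

\begin{theorem}\label{thm:time}
Let Assumption~\ref{ass:binary} hold and let $\eta,\beta\in(0,1)$.
For every solver, both of the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item If a routine is accepted, it satisfies $\Prob[\xh\ne\xs]\le\eta$.
\item If $\bar T\ge1$ satisfies $\Prob[T>\bar T]\le\gamma/16$, then a routine is accepted after total solver time
\[
O\Big(\frac{\Lambda^2}{\eta^2}\,\bar T\,\log\frac{2+\log\bar T}{\beta}\Big).
\]
\end{enumerate}
\end{theorem}

Up to logarithmic factors, $\Lambda$ is $O(n^2)$ for standard Gaussian costs and $O(n^{5/2})$ for uniform costs on $[0,1]^n$.
By Markov's inequality we may take $\bar T=1+16\,\E T/\gamma$.
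So the cost is within a polynomial factor of the expected time to find the optimum.
The time to prove optimality does not appear.

The next lemma shows that the pools lose little accuracy.
Its count of near-optimal solutions is a version of the isolation arguments of \citet{beier} and \citet{roglin}.

\begin{lemma}\label{lem:complete}
With $\sigma$ as in~\eqref{eq:param}, the routine $\pool_B$ satisfies $\Prob[\xh\ne\xs]\le\Prob[T>B]+2/k$.
\end{lemma}
\begin{proof}
Let $m=\theta+\sigma\xi$.
Its coordinates are independent with densities at most $\phi$.
Put $\varepsilon=1/(2n\phi)$ and
\[
Y(m)=\{x\in\X\mid f_x(m)\le\zs(m)+\varepsilon\}.
\]
If $\sigma\|\xi\|_1\le\varepsilon$, then $\xs(\theta)\in Y(m)$.
A union bound over sign vectors gives $\Prob[\|\xi\|_1>u]\le2^ne^{-u^2/(2n)}$.
With $u=\varepsilon/\sigma$, this shows that $\Prob[\xs(\theta)\notin Y(m)]\le1/k$.

Say that $Y(m)$ \emph{shatters} a set $C$ of coordinates if all $2^{|C|}$ patterns on $C$ occur in $Y(m)$.
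By the lemma of \citet{pajor}, $|Y(m)|$ is at most the number of shattered sets, including the empty set.
Suppose that $C$ is shattered.
Let $c_0$ be the minimum of $f_x(m)$ over $x\in\X$ that vanish on $C$.
For $i\in C$, let $c_i$ be the minimum of $f_x(m)-m_i$ over $x\in\X$ whose only nonzero coordinate in $C$ is $i$.
Then $|m_i+c_i-c_0|\le\varepsilon$ for every $i\in C$.
The numbers $c_0$ and $c_i$ depend only on the coordinates of $m$ outside $C$.
So $C$ is shattered with probability at most $(2\phi\varepsilon)^{|C|}=n^{-|C|}$, and $\E|Y(m)|\le(1+1/n)^n\le e$.

Now condition on $m$, which makes $\theta,\theta_1,\dots,\theta_k$ iid.
Let $u_x$ be the conditional probability that $\xs(\theta)=x$.
Let $v_x\le u_x$ be the conditional probability that $\xs(\theta_1)=x$ and the solver finds it within time $B$.
The pool misses $\xs(\theta)$ with conditional probability at most
\[
\sum_xu_x(1-v_x)^k\le\sum_x(u_x-v_x)+\sum_{x\notin Y(m)}u_x+\frac{|Y(m)|}{ek},
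\]
where we used $v(1-v)^k\le1/(ek)$.
The three terms have expectations at most $\Prob[T>B]$, $1/k$ and $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\delta_j$ be the disagreement probability in round $j$.
By the Chernoff bounds, a round with $\delta_j>\gamma$ accepts with probability at most $e^{-N_j\gamma/8}$.
A round with $\delta_j\le\gamma/4$ rejects with probability at most $e^{-N_j\gamma/12}$.
Both bounds are at most $\beta/(2j^2)$.
So with probability at least $1-\beta$, neither event occurs in any round.

In that case an accepted routine has $\delta_j\le\gamma$, and Theorem~\ref{thm:main} bounds its error by $\Lambda\gamma=\eta$.
For the second claim, let $j\ge1$ be the first round with $2^j\ge\bar T$.
Lemmas~\ref{lem:relabel} and~\ref{lem:complete} bound the error in this round by $\gamma/16+2/k\le\gamma/8$, so $\delta_j\le\gamma/4$.
The procedure therefore stops by round $j$.
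It uses solver time at most $\sum_{i\le j}2kN_i2^i\le8kN_j\bar T$, and $k\le1+32/\gamma$.
\end{proof}

\subsection{Success probability of the stopping rule}
We now calibrate a stopping rule with the accepted routine.
The construction is that of \citet{clarke}, with certified labels and a strict threshold.
Let $U_\theta(t)$ be the value of the incumbent at callback time $t$.
Let $\hat g_\theta(t)$ be any gap predictor, trained independently of the calibration and test instances.
Fix a tolerance $\epsilon\ge0$ and an error level $\alpha\in(0,1)$.

Draw $c$ independent calibration instances, with $\alpha(c+1)\ge1$.
Label each one by $\tilde z_i=f_{\xh_i}(\theta_i)$, where $\xh_i$ is the answer of the accepted routine, and compute the score
\[
Z_i=\inf\{\hat g_{\theta_i}(t)\mid U_{\theta_i}(t)>\tilde z_i+\epsilon|\tilde z_i|\},
\]
with $\inf\emptyset=\infty$.
Since $\tilde z_i\ge\zs(\theta_i)$, the score is known by the time the solver finds the optimum.
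Let $\omega$ be the $\lfloor\alpha(c+1)\rfloor$-th smallest score.
On a new instance, stop at the first callback with $\hat g_\theta(t)<\omega$.

\begin{corollary}\label{cor:conformal}
Let Assumption~\ref{ass:binary} hold, and suppose that $T<\infty$ almost surely.
The probability that this rule stops with $U_\theta(t)>\zs(\theta)+\epsilon|\zs(\theta)|$ is at most $\alpha+\eta+\beta$.
The probability is over certification, calibration and the new instance.
\end{corollary}
\begin{proof}
Certification ends almost surely, because the rejection probability of round $j$ tends to zero.
Except with probability $\beta$, the accepted routine has error at most $\eta$.
Condition on such a routine and on the predictor.

For the analysis, give the new instance a label $\tilde z$ and a score $Z$ in the same way.
The $c+1$ scores are iid.
If $Z<\omega$, then $Z$ has rank at most $\lfloor\alpha(c+1)\rfloor$ among them under random tie-breaking, which has probability at most $\alpha$.
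If $Z\ge\omega$, then every callback with $\hat g_\theta(t)<\omega$ has $U_\theta(t)\le\tilde z+\epsilon|\tilde z|$.
Finally, $\tilde z=\zs(\theta)$ except with probability $\eta$.
\end{proof}

\section{Conclusion}
On symmetric families with Gaussian, uniform or similar costs, a solver can be shown to be optimal with high probability without a single optimality proof.
It suffices that independent runs on relabeled and blurred instances agree, and the number of trials needed for Gaussian costs depends on the noise level but not on the problem size.
For binary programs, every solver that finds optima quickly can be certified in this way.
So on these families the cost of conformal early stopping, calibration included, is governed by the time to find an optimum.
For general constraints, agreement shows that the solver is exact apart from a fixed set of solutions that it ignores.

\paragraph{Limitations.}
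The optimality guarantee needs symmetry, or some other way to control $\TV(p,q)$.
It does not cover the benchmark families of \citet{clarke} as they are generated, and we do not know an analogue for random constraints or discrete costs.
All guarantees are over the distribution of instances and do not certify an individual instance.
The general pool construction has a large overhead, about $n^4/\eta^2$ solver runs for Gaussian costs, and depends on a high quantile of the time to find the exact optimum.
Pools that tolerate more noise would need far fewer runs.
We have not tested how much noise the pools of current solvers tolerate.

\end{document}
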